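# Faster Single Source Shortest Paths for All Flows with Integer Costs on Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a directed graph have $n$ vertices and $m$ edges, each edge carrying a capacity and an integer cost between $0$ and $c$, where $1\le c\le n^2$. For every vertex and every flow amount, we want the least cost of sending that amount from a fixed source along one path. With $t$ distinct capacities, Takaoka's algorithm takes $O(\min\{t,cn\}m+cn^2)$ time. We give a deterministic algorithm with running time
$$\min\{c^{3/2}n^{(3+\omega)/2},\ c\,n^{2+\omega/3},\ c^{1/2}n^{2+\omega/2}\}\cdot n^{o(1)},$$
where $\omega$ is the exponent of matrix multiplication. On dense graphs with distinct capacities this saves a power of $n$ for all $c\le n^{4-\omega-\varepsilon}$, for any fixed $\varepsilon>0$. The time is sub-cubic for constant $c$ and sub-quartic for $c=O(n)$. The latter answers the integer case of a question of Takaoka.

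**Keywords and phrases** shortest paths for all flows, bottleneck paths, limited edge cost, (min,+)-product, fast matrix multiplication

## 1 Introduction

We study routing in a network whose edges have both a cost and a capacity. A shipment that cannot be divided must follow a single path, and every edge of that path must be wide enough for it. A heavy lorry, for instance, may have to avoid the bridges that a light one would take. The cheapest route thus depends on the amount sent, and we want its cost for all amounts and all destinations. This is the single source shortest paths for all flows (SSSP-AF) problem.

Shinn and Takaoka solved the unit cost case in $O(mn)$ time [15] and studied the all pairs version [14]. Takaoka [17] obtained $O(\min\{t,cn\}m+cn^2)$ time for integer costs up to $c$. We know of no published improvement of this bound by a power of $n$. If edges are deleted in order of capacity, the problem becomes off-line decremental shortest paths, and $O(cmn)$ is the bound of Even and Shiloach [6] as extended to integer costs by King [10]. Conditional lower bounds for such dynamic problems appear in [12] and [13], and a fast off-line approximation in [7]. The recent sub-cubic algorithm for the (min,+)-product [2] saves a small power of $n$ on static problems with large costs. We do not use it.

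Our main tool is a (min,+)-product of matrices whose entries are monotone functions of the flow. Different entries may change at different flow values, so one matrix multiplication per flow value is too expensive. Several ingredients come from earlier work. Encoding costs as exponents is from [3]. Counting modulo a small number and subtracting the false matches is from the monotone (min,+)-product of Chi, Duan, Xie and Zhang [4], and our deterministic choice of modulus follows Jin, Park, Saha and Xu [8]. We also adapt the row balancing of Duan and Pettie [5], the doubling of Keller-Gehrig [9], and the use of a short window of coefficients as in Storjohann [16]. For unit costs, doubling together with [5] already gives our exponent. Most of the work goes into the dependence on $c$.

Let $G=(V,E)$ with $E\subseteq V\times V$, $|V|=n$, $|E|=m$ and source $s$. Costs are integers in $[0,c]$, where $1\le c\le n^2$. We sort the capacities and replace them by their ranks $1,\dots,t$, so $t\le n^2$. Let $C_f[u,v]$ be $0$ if $u=v$, the cost of $(u,v)$ if this edge exists and has capacity at least $f$, and $\infty$ otherwise. Let $dist_f(u,v)$ be the distance under $C_f$, and put $d_v(f)=dist_f(s,v)$ and $d_v(t+1)=\infty$. As in [17], the output for $v$ is the list of incomparable *df*-pairs, namely the pairs $(d_v(f),f)$ with $d_v(f)<d_v(f+1)$. We compute these pairs and not the paths themselves.

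▶ **Example 1.** Let the edges $(s,u)$, $(u,v)$, $(s,v)$ have costs $1,1,4$ and capacities $3,1,2$. Then $d_v$ takes the values $2,4,\infty$ at $f=1,2,3$. The *df*-pairs at $v$ are $(2,1)$ and $(4,2)$.

We work on a RAM with $O(\log n)$-bit words, and $\tilde O$ hides factors $n^{o(1)}$. Two $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied in $\tilde O(n^\omega)$ time. The bound $\omega<2.372$ is in [1], and the recent preprint [11] gives $\omega\le 9/4$. Our proofs hold for any exponent $2\le\omega\le3$. We obtain the following times.

| Range of $c$ | Time, up to $n^{o(1)}$ | with $\omega=2.372$ | with $\omega=9/4$ |
|---|---|---|---|
| $1\le c\le n^{1-\omega/3}$ | $c^{3/2}n^{(3+\omega)/2}$ | $c^{3/2}n^{2.686}$ | $c^{3/2}n^{2.625}$ |
| $n^{1-\omega/3}\le c\le n^{\omega/3}$ | $c\,n^{2+\omega/3}$ | $c\,n^{2.791}$ | $c\,n^{2.75}$ |
| $n^{\omega/3}\le c\le n^2$ | $c^{1/2}n^{2+\omega/2}$ | $c^{1/2}n^{3.186}$ | $c^{1/2}n^{3.125}$ |

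When $t=m=\Theta(n^2)$, the bound of [17] is $O(cn^3)$ for $c\le n$, and it is quartic from there on. That paper asks whether sub-quartic time is possible for $c=O(n)$ or for real costs. We settle the first case. Our bounds do not depend on $m$ or $t$, so the older bound is still better for sparse graphs or few capacities.

Section 2 computes lower envelopes of monotone functions from counting queries. Section 3 uses this to multiply matrices of such functions. Section 4 solves SSSP-AF for small and medium $c$. Section 5 treats large $c$ and states the main theorem. Section 6 covers bottleneck paths for all costs and the relation to known matrix products, and Section 7 gives concluding remarks.

## 2 Lower envelopes of staircases

All finite numbers below have absolute value $n^{O(1)}$.

▶ **Definition 2.** A *staircase* is a non-decreasing function from an interval of flow values to $\mathbb Z\cup\{\infty\}$. It has *height* $R$ if its finite values lie in an interval of length at most $R$. A *window* is an interval $W=[a,b]$ with integer ends. *Clipping* to $W$ is defined by
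$$\langle y\rangle_W=\max\{y,a\}\ \text{ if } y\le b,\qquad \langle y\rangle_W=\infty\ \text{ if } y>b.$$

A staircase of height $R$ changes at most $R+1$ times. We store its steps and evaluate it by binary search. Clipping is monotone and idempotent, and it never decreases a value. This gives the next lemma.

▶ **Lemma 3.** *If $y\le z\le\langle y\rangle_W$, then $\langle z\rangle_W=\langle y\rangle_W$.*

In the *envelope problem* we are given $N$ non-empty families. A family $F$ is a list of staircases of height $R\ge1$ on a common domain, called its *terms*, together with a window $W_F$ of length at most $R$. There are $T$ terms in all. They need not be stored, but each can be evaluated in $\tilde O(1)$ time. For each $F$ we must find the staircase $\langle y\rangle_{W_F}$, where $y(f)=\min_{x\in F}x(f)$.

Direct merging takes $\tilde O(TR)$ time. To do better we use queries for the sums
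$$\Psi_q(F,f,d)=\sum_{x\in F,\ x(f)<\infty}\left\lfloor\frac{x(f)-d}{q}\right\rfloor .$$
A *round* is a list of $\tilde O(NR)$ queries with one modulus $q$, all known before any is answered. Later sections answer rounds by matrix multiplication. Observe that $\Psi_q(F,f,d)-\Psi_q(F,f,d+1)$ counts the terms whose value at $f$ is finite and congruent to $d$ modulo $q$.

A *segment* is a triple $(F,\alpha,\beta)$ with $\alpha\le\beta$ such that $y(\alpha)$ and $y(\beta)$ are known and lie in $W_F$. It is *open* if $\beta-\alpha\ge2$ and $y(\alpha)<y(\beta)$. On a segment that is not open, $y$ is known everywhere.

**Algorithm 1**

```
1. for each family F, find by binary search where y enters and leaves W_F,
   and evaluate y at the ends α, β of the part inside W_F, if there is one
                                    // each probe evaluates all terms of F
2. let the open segments among these (F, α, β) be the first generation
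3. while the current generation is not empty do begin
4.   choose a modulus q                                       // Lemma 5
5.   for all its segments (F, α, β), compute y at γ = ⌊(α+β)/2⌋ // Lemma 4
6.   let the open halves (F, α, γ), (F, γ, β) be the next generation
7. end
```

There are $O(\log n)$ generations. Within one generation, the segments of a family meet only at their ends. Their differences $y(\beta)-y(\alpha)$ therefore sum to at most $R$, and there are at most $R$ of them. Let $\Sigma$ be the set of all open segments created so far, so $|\Sigma|=\tilde O(NR)$.

Take $\sigma=(F,\alpha,\beta)\in\Sigma$ and $x\in F$. We call $x$ *broken* on $\sigma$ if $x(\alpha)<\infty=x(\beta)$. A term is broken on at most one segment of each generation. If $x(\beta)<\infty$, define the integer interval
$$J(x,\sigma)=[\,x(\alpha)-y(\beta),\ x(\beta)-y(\alpha)\,].$$
We call $x$ a *suspect* on $\sigma$ if it is broken or $J(x,\sigma)$ contains a non-zero multiple of $q$. Let $\mu(q)$ be the number of triples $(\sigma,x,z)$ in which $\sigma\in\Sigma$ and $z\in J(x,\sigma)$ is a non-zero multiple of $q$.

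▶ **Lemma 4.** *Line 5 takes one round and $\tilde O(T+NR+\mu(q))$ further time.*

**Proof.** A suspect $x$ on a half of $\sigma$ is a suspect on $\sigma$. Indeed, $x(\alpha)$ is finite. So either $x$ is broken on $\sigma$, or $x(\beta)$ is finite and $J(x,\sigma)$ contains the interval of the half. We can thus list the suspects on all of $\Sigma$ from the top down. A segment of the first generation scans its whole family, and any other segment scans the list of its parent. The lists have total length $\tilde O(T)+\mu(q)$, and each is scanned at most twice.

For each current segment and each integer $d\in[y(\alpha),y(\beta)]$, two queries count the terms with $x(\gamma)\equiv d\pmod q$. This makes $O(NR)$ queries. Suppose a counted term has $x(\gamma)\ne d$. Either it is broken, or $x(\gamma)-d$ is a non-zero multiple of $q$ in $J(x,\sigma)$. In both cases it is a suspect.

We evaluate the suspects at $\gamma$ and tally their finite values, both exactly and modulo $q$. This gives the number of false matches for every $d$. Subtracting it leaves the number of terms with $x(\gamma)=d$. The least $d$ for which this number is positive is $y(\gamma)$. ◀

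▶ **Lemma 5.** *Given $P\ge1$, we can find $q=\tilde O(P)$ with $\mu(q)=\tilde O(TR/P)$, using $n^{o(1)}$ rounds with moduli $\tilde O(P)$ and $\tilde O(T+NR)$ further time.*

**Proof.** The interval $J(x,\sigma)$ has $(x(\beta)-x(\alpha))+(y(\beta)-y(\alpha))+1$ elements. For a fixed term, these numbers sum to at most $3R$ over one generation. Hence $\mu(1)=\tilde O(TR)$.

Let $r=2^{\lceil\sqrt{\log n}\rceil}$ and start with $q=1$. While $q<P$, replace $q$ by $qp$, where the prime $p\in[r,2r]$ minimizes $\mu(qp)$. There are $\Omega(r/\log r)$ such primes, and each non-zero integer $z/q$ has $O(\log n)$ prime divisors. By averaging, the chosen prime satisfies
$$qp\cdot\mu(qp)\le O(\log^2n)\cdot q\,\mu(q).$$
The loop ends after $O(\sqrt{\log n})$ steps with $P\le q<2rP$. At that point $q\,\mu(q)\le n^{o(1)}\mu(1)$, as required.

It remains to compare the values of $\mu$ at different moduli. The number of multiples of $q$ in $[a,b]$ is $\lfloor b/q\rfloor-\lfloor(a-1)/q\rfloor$. So for one segment $\sigma$, the total number of multiples of $q$ in the intervals $J(x,\sigma)$ is
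$$\Psi_q(F,\beta,y(\alpha))-\Psi_q(F,\alpha,y(\beta)+1)+\sum_{x\text{ broken on }\sigma}\left\lfloor\frac{x(\alpha)-y(\beta)-1}{q}\right\rfloor .$$
The last sum cancels the contribution of the broken terms to the second query. The broken terms can be listed from the top down, as in Lemma 4, in $\tilde O(T+NR)$ time.

Summing over $\Sigma$ gives $\mu(q)$ plus the number of intervals that contain $0$. The latter does not depend on $q$. Thus one round per candidate prime identifies the best one, and $O(r\sqrt{\log n})=n^{o(1)}$ rounds suffice. ◀

▶ **Theorem 6.** *For any $P\ge1$, Algorithm 1 solves the envelope problem with $n^{o(1)}$ rounds with moduli $\tilde O(P)$ and $\tilde O(T+NR+TR/P)$ further time.*

**Proof.** Line 1 takes $\tilde O(T)$ time. It also determines the clipped envelope wherever $y$ lies outside the window. Lemmas 4 and 5 bound the cost of each of the $O(\log n)$ generations. At the end no open segment is left unsplit, so $y$ is known wherever it lies in the window. ◀

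## 3 Products of staircase matrices

We begin with tables that answer the queries for many fixed sums at once.

▶ **Lemma 7.** *Let $X$ and $Y$ be matrices of sizes $O(n)\times n$ and $n\times O(n)$ whose entries are multisets of integers, with $O(n^2)$ elements in total. Let $Z[i,j]$ be the multiset of all $x+y$ with $x\in X[i,k]$ and $y\in Y[k,j]$, taken over all $k$. After $\tilde O(qn^\omega)$ preprocessing time, we can find $\psi(d)=\sum_{z\in Z[i,j]}\lfloor(z-d)/q\rfloor$ in constant time for any $i,j,d$.*

**Proof.** Encode a multiset as the polynomial $\sum_x\theta^{x\bmod q}$ and multiply the two matrices modulo $\theta^q-1$. With fast polynomial arithmetic this takes $\tilde O(qn^\omega)$ time. For each $i,j$ it gives the number $h_e$ of elements of $Z[i,j]$ in each residue class $e=0,\dots,q-1$.

Let $X_0,Y_0$ hold the sizes of the multisets and $X_1,Y_1$ their sums. The sum of $Z[i,j]$ is the $(i,j)$ entry of $X_1Y_0+X_0Y_1$. Subtracting $\sum_e eh_e$ and dividing by $q$ gives $\psi(0)$. We tabulate $\psi(0),\dots,\psi(q-1)$ using $\psi(e+1)=\psi(e)-h_e$. All other values follow from $\psi(d+q)=\psi(d)-|Z[i,j]|$. ◀

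Let $A$ and $B$ be $n\times n$ matrices of staircases on $\{1,\dots,t\}$ whose finite values lie in $[0,R]$. Their product is defined by
$$(A*B)[i,j](f)=\min_k\{A[i,k](f)+B[k,j](f)\}.$$
This is an envelope problem with $N=n^2$, $T=n^3$, height $2R$ and windows $[0,2R]$.

▶ **Lemma 8.** *A round for $A*B$ can be answered in $\tilde O(qn^\omega+R\sqrt q\,n^{(3+\omega)/2})$ time.*

**Proof.** We sweep $f$ upward, maintaining the current values of $A$ and $B$. The $O(Rn^2)$ changes of entries are applied one at a time. A query at $f$ is served once all changes leading to $f$ have been applied.

Let $S=\lceil\sqrt{qn^{\omega-1}}\rceil$, and cut the sequence of changes into epochs of $nS$ changes. At the start of an epoch, take a copy of every row of $A$ and every column of $B$. Take a new copy of a row or column each time it has undergone $S$ more changes. An epoch produces at most $2n$ row copies and $2n$ column copies, and they are all known in advance. Apply Lemma 7 to these copies, treating a finite entry as a singleton and $\infty$ as the empty multiset.

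For a query about $(i,j)$, look up the answer for the latest copies of row $i$ and column $j$. The copies differ from the current row and column at fewer than $2S$ indices $k$, which we keep in lists. For each such $k$, replace the old summand by the current one.

The total time is $\tilde O((1+Rn/S)\,qn^\omega+Rn^2S)$, which is the stated bound. ◀

Define
$$\Pi(R)=\min\{R^{3/2}n^{(3+\omega)/2},\ R\,n^{2+\omega/3}\}.$$
The first expression is the smaller one when $R\le n^{1-\omega/3}$, and the second otherwise.

▶ **Theorem 9.** *The product $A*B$ can be computed in $\tilde O(\Pi(R))$ time.*

**Proof.** Let $P=n^{1-\omega/3}$. If $R\le P$, take $q=2R+1$. For $0\le d\le2R$, the value $-\Psi_q(F,f,d+1)$ is the number of terms with $x(f)\le d$. For all $i,j,d$ in parallel, we find by binary search the largest $f$ with $(A*B)[i,j](f)\le d$. This takes $O(\log n)$ rounds, and hence $\tilde O(R^{3/2}n^{(3+\omega)/2})$ time by Lemma 8.

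If $R>P$, use Theorem 6 and Lemma 8. The time is
$$\tilde O\big(n^3+Rn^3/P+Pn^\omega+R\sqrt P\,n^{(3+\omega)/2}\big)=\tilde O(R\,n^{2+\omega/3}).\qquad◀$$

▶ **Corollary 10.** *The staircases $f\mapsto\langle dist_f(u,v)\rangle_{[0,R]}$ for all $u,v$ can be computed in $\tilde O(\Pi(R))$ time.*

**Proof.** Start from the staircases $f\mapsto\langle C_f[u,v]\rangle_{[0,R]}$. Square the matrix and clip it to $[0,R]$, and do so $\lceil\log_2 n\rceil$ times. Costs are non-negative, so every part of a path of cost at most $R$ also has cost at most $R$. By induction, the $i$-th matrix holds the least cost of a path with at most $2^i$ edges if that cost is at most $R$, and $\infty$ otherwise. ◀

## 4 SSSP-AF by doubling

Distances can be as large as $c(n-1)$, and Corollary 10 is too slow for that range. We use windows of length $2c$ instead. For $h\ge1$ let
$$W_h=[(h-1)c,(h+1)c],\qquad D_h[u,v](f)=\langle dist_f(u,v)\rangle_{W_h}.$$

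▶ **Lemma 11.** *For all $h,k\ge1$ we have $D_{h+k}=\langle D_h*D_k\rangle_{W_{h+k}}$.*

**Proof.** Fix $f,u,v$ and omit $f$. Let $\delta=dist(u,v)$, $d=\langle\delta\rangle_{W_{h+k}}$ and $z=(D_h*D_k)[u,v]$. Since clipping never decreases a value, the triangle inequality gives $z\ge\delta$. By Lemma 3 it suffices to show $z\le d$, and we may assume that $d$ is finite.

Write $d=a+b$ with integers $a\in[hc,(h+1)c]$ and $b\in[(k-1)c,kc]$. If $\delta\le a$, then $D_h[u,v]\le a$ and $D_k[v,v]=(k-1)c\le b$, so $z\le d$.

Otherwise, take a shortest path from $u$ to $v$. Let $w$ be its last vertex whose distance $e$ from $u$ is at most $a$. The next edge costs at most $c$, so $a-c<e\le a$. Hence $e\in W_h$ and $D_h[u,w]=e$. Moreover $dist(w,v)=\delta-e\le d-e$, and $d-e\in[b,b+c]\subseteq W_k$. Thus $D_k[w,v]\le d-e$, and again $z\le d$. ◀

**Algorithm 2**

Main data structures

$D$: the matrix $D_k$ for the current $k$.

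$X$: a matrix whose row $h$ is row $s$ of $D_h$, for $h=1,\dots,k$.

```
1. k = 1; D = D_1; X[1] = row s of D                  // Corollary 10
2. while k < n do begin
3.   Y = X * D
4.   for h = 1 to k do X[k+h] = Y[h] clipped to W_(k+h)
5.   D = D * D clipped to W_(2k); k = 2k
6. end
7. for each v do d_v = min over h of X[h][v]
```

▶ **Theorem 12.** *Algorithm 2 solves SSSP-AF in $\tilde O(\Pi(c))$ time.*

**Proof.** By Lemma 11, $D$ and $X$ keep their stated meanings. At line 7, every $X[h][v](f)$ is at least $d_v(f)$. A finite $d_v(f)$ lies in one of $W_1,\dots,W_n$, and that row holds it exactly.

Before each product, subtract $(h-1)c$ from row $h$ of $X$ and $(k-1)c$ from $D$, and pad $X$ to $n$ rows. All finite values are then in $[0,2c]$, so Theorem 9 applies. The offsets are added back afterwards. There are $O(\log n)$ products. Clipping and line 7 take $\tilde O(cn^2)$ time. ◀

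## 5 A faster algorithm for large costs

Algorithm 2 works with all pairs of vertices in windows of length $2c$. We now use all pairs distances only below a threshold $\Delta$, an integer with $1\le\Delta\le n$ to be chosen later. Longer distances are found by a recurrence that is evaluated for many flows together.

Let $L=cn$. To keep distances from $s$ finite, replace $C_f[s,v]$ by $\min\{C_f[s,v],L\}$ for all $f$ and $v$. In this section $C_f$, $dist_f$ and $d_v$ refer to the modified costs. Now $d_v(f)\le L$, with equality exactly when the original distance is $\infty$. Finite original distances from $s$ are unchanged, and so are all distances below $\Delta$.

Define
$$M_f[u,v]=\begin{cases}dist_f(u,v)&\text{if } dist_f(u,v)<\Delta,\\ C_f[u,v]&\text{otherwise.}\end{cases}$$
Then $dist_f\le M_f\le C_f$. Each entry of $M$ is non-decreasing in $f$ and changes at most $\Delta+2\le3\Delta$ times. Corollary 10 yields $M$ in $\tilde O(\Pi(\Delta))$ time.

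**Batches.** Cut $1,\dots,t$ from left to right into maximal intervals, called *batches*, that contain at most $n$ flows and inside which at most $\Delta n$ changes of entries of $M$ occur. At most $t/n\le n$ batches are full in length. Every other batch except the last accounts for more than $\Delta n$ changes, counting those at its right boundary. There are at most $3\Delta n^2$ changes, so there are $O(n)$ batches.

An entry of $M$ is *dirty* in a batch if it changes inside the batch. Let $M^\circ$ be the constant matrix obtained from $M$ on that batch by replacing the dirty entries with $\infty$.

**Blocks.** Cut each batch from left to right into maximal intervals $[\alpha,\beta]$, called *blocks*, such that
$$\sum_v\big(d_v(\beta)-d_v(\alpha)\big)\le\Delta n. \tag{1}$$
A block that does not end its batch has $\sum_v(d_v(\beta+1)-d_v(\alpha))>\Delta n$. The sum $\sum_vd_v$ grows by at most $nL$ overall, so there are $O(n+L/\Delta)$ blocks. We find each block, together with the distances at its ends, by binary search with Dijkstra's algorithm in $\tilde O(n^2)$ time.

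**Schedules.** Fix a block $[\alpha,\beta]$. For every vertex $v$ and every integer $\ell$ with
$$\lfloor d_v(\alpha)/\Delta\rfloor\le\ell\le\lfloor d_v(\beta)/\Delta\rfloor,$$
create two *slots* $(\ell,0,v)$ and $(\ell,1,v)$. By (1) there are at most $2(n+2n)=6n$ slots. The *schedule* of the block lists them in lexicographic order.

Let the slot at position $a$ have vertex $v_a$ and *level* $\ell_a$, and put $U_a=[\ell_a\Delta,(\ell_a+1)\Delta]$. For $f$ in the block, define
$$e_a(f)=\min\Big\{M_f[s,v_a],\ \min_{b<a}\big(x_b(f)+M_f[v_b,v_a]\big)\Big\},\qquad x_a(f)=\langle e_a(f)\rangle_{U_a}. \tag{2}$$

▶ **Lemma 13.** *Each $x_a$ is a staircase of height $\Delta$ on the block, and $d_v(f)=\min\{x_a(f): v_a=v\}$ for every $v$ and every $f$ in the block.*

**Proof.** Induction on $a$ shows that $x_a$ is non-decreasing and that $x_a(f)\ge e_a(f)\ge d_{v_a}(f)$. The bound on the height comes from clipping.

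Fix $f$, and call $\lfloor d_v(f)/\Delta\rfloor$ the level of $v$. If $v$ has level $\ell$, then both slots $(\ell,0,v)$ and $(\ell,1,v)$ exist, and their window contains $d_v(f)$. We show by induction on $\ell$ that slot $(\ell,1,v)$ has value $d_v(f)$. For $\ell=0$ this follows from $M_f[s,v]=d_v(f)$.

For $\ell>0$, take a shortest path from $s$ to $v$. Let $w$ be its first vertex of level $\ell$, and let $u$ be the vertex before $w$, of level $\ell'<\ell$. By induction, slot $(\ell',1,u)$ has value $d_u(f)$. It precedes slot $(\ell,0,w)$, and $M_f[u,w]\le C_f[u,w]$. So slot $(\ell,0,w)$ has value $d_w(f)$. Finally, $dist_f(w,v)=d_v(f)-d_w(f)<\Delta$, so $M_f[w,v]$ equals this difference. Hence the later slot $(\ell,1,v)$ has value $d_v(f)$. ◀

We evaluate (2) for all blocks of a batch together. The blocks have different schedules, but they share $M^\circ$, so one matrix product can serve them all. Let $H$ be the power of two with $6n\le H<12n$. Pad each schedule at its end to length $H$ with empty positions, which the algorithm skips. Below, $v_a$, $U_a$ and $x_a$ always refer to the block being processed.

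**Algorithm 3** (for one batch)

Main data structures

$g[v,f]$: the least candidate found so far for vertex $v$ and flow $f$.

$best[v,f]$: the least $x_a(f)$ computed so far with $v_a=v$.

```
 1. g[v,f] = M_f[s,v] and best[v,f] = ∞ for all v and all f in the batch
 2. solve({1, ..., H})

 3. procedure solve(I)
 4.   if I = {a} then
 5.     for each block and each f in it do begin
 6.       v = v_a; x_a(f) = g[v,f] clipped to U_a
 7.       if x_a(f) < best[v,f] then begin
 8.         best[v,f] = x_a(f)
 9.         for each dirty entry (v,w) do
              g[w,f] = min{g[w,f], x_a(f) + M_f[v,w]}
10.       end
11.     end
12.   else begin
13.     split I into its first half I1 and second half I2; solve(I1)
14.     for each block and each a in I2, compute the staircase
          y_a = min{x_b + M°[v_b,v_a] : b in I1} clipped to U_a
15.     for each block, each a in I2 and each f in the block do
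          g[v_a,f] = min{g[v_a,f], y_a(f)}
16.     solve(I2)
17.   end
```

▶ **Lemma 14.** *Algorithm 3 ends with $best[v,f]=d_v(f)$ for all $v$ and all $f$ in the batch.*

**Proof.** By Lemma 13, it is enough to show that line 6 computes the values defined by (2). Positions reach line 6 in increasing order, so we fix $f$ and use induction on $a$. Let $z$ be the value of $g[v_a,f]$ read at position $a$.

Every value written to this cell so far is either $M_f[s,v_a]$ or at least $x_b(f)+M_f[v_b,v_a]$ for some $b<a$. For line 15 this holds because $M^\circ\ge M_f$ and clipping never decreases a value. Hence $z\ge e_a(f)$.

By Lemma 3 it remains to show $z\le\langle e_a(f)\rangle_{U_a}$. This is clear if $e_a(f)$ is infinite or equals $M_f[s,v_a]$. Otherwise let $b<a$ attain the minimum in (2).

If $(v_b,v_a)$ is dirty, then line 9 was executed either for $b$ or for an earlier slot of the same vertex with no larger value. Thus $z\le e_a(f)$.

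If it is not dirty, consider the call in which $b\in I_1$ and $a\in I_2$. That call made $g[v_a,f]\le y_a(f)\le\langle e_a(f)\rangle_{U_a}$. ◀

▶ **Lemma 15.** *On a batch with $k$ blocks, Algorithm 3 takes $\tilde O(kn^2+\Delta n^\omega)$ time.*

**Proof.** We first bound the cost of line 9. Suppose $best[v,f]$ first becomes finite at a slot of level $\ell$. It is then at most $(\ell+1)\Delta$, and slots of higher level have values at least $(\ell+1)\Delta$. Since $v$ has only two slots of level $\ell$, the test at line 7 succeeds at most twice for each $v$ and $f$. There are at most $\Delta n$ dirty entries and $n$ flows, so line 9 takes $\tilde O(\Delta n^2)$ time in all.

For a call that splits $I$, write $h=|I_1|$. The sum of $h$ over all such calls is $O(n\log n)$. Hence everything other than lines 9 and 14 takes $\tilde O(n^2)$ time. This includes forming $M^\circ$ and storing each $x_a$ as a list of steps.

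Line 14 is one envelope problem for all blocks together, with $N\le kh$, $T\le kh^2$ and $R=\Delta$. If $h<n/\Delta$, direct merging takes $\tilde O(kh^2\Delta)=\tilde O(khn)$ time.

Otherwise apply Theorem 6 with $P=\Delta h/n\ge1$. Apart from the rounds, the time is $\tilde O(kh^2+kh\Delta+khn)=\tilde O(khn)$, because $h\le6n$ and $\Delta\le n$.

We answer a round by Lemma 7. The rows of $X$ are indexed by the flows of the batch. The entry $X[f,u]$ is the multiset of finite values $x_b(f)$ with $b\in I_1$ and $v_b=u$, taken from the schedule of the block containing $f$. These entries have at most $nh=O(n^2)$ elements in total. The entry $Y[u,v]$ is $\{M^\circ[u,v]\}$ if that value is finite, and empty otherwise. Then $Z[f,v_a]$ consists exactly of the finite values at $f$ of the terms that define $y_a$. So a round takes $\tilde O(Pn^\omega+kh\Delta)$ time.

In both cases line 14 takes $\tilde O(khn+\Delta hn^{\omega-1})$ time. Summing over all calls proves the lemma. ◀

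▶ **Theorem 16.** *On a directed graph with $n$ vertices, arbitrary capacities and integer edge costs in $[0,c]$, where $1\le c\le n^2$, SSSP-AF can be solved deterministically in time*
$$\tilde O\Big(\min\big\{c^{3/2}n^{(3+\omega)/2},\ c\,n^{2+\omega/3},\ c^{1/2}n^{2+\omega/2}\big\}\Big).$$

**Proof.** Theorem 12 gives the first two bounds. The third is smaller than the second only if $c>n^{\omega/3}$. Since $\omega\le3$, we may therefore assume $c\ge n^{\omega-2}$.

Compute $M$, the batches, the blocks and the schedules, and run Algorithm 3 on each batch. By Lemma 14 this gives every $d_v(f)$. We read the value $L$ as $\infty$ and list the *df*-pairs in $O(tn)=O(n^3)$ time.

There are $O(n)$ batches and $O(n+cn/\Delta)$ blocks. By Lemma 15 the total time is
$$\tilde O\big(\Pi(\Delta)+(n+cn/\Delta)n^2+\Delta n^{\omega+1}\big)=\tilde O\big(cn^3/\Delta+\Delta n^{\omega+1}\big),$$
where we used $\Pi(\Delta)\le\Delta n^3$ and $\omega\ge2$.

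Take $\Delta=\lceil\sqrt{cn^{2-\omega}}\rceil$. As $n^{\omega-2}\le c\le n^2$, the square root lies between $1$ and $n$. Both terms are then $O(c^{1/2}n^{2+\omega/2})$. ◀

▶ **Corollary 17.** *SSSP-AF takes $\tilde O(n^{(3+\omega)/2})$ time for $c=O(1)$ and $\tilde O(n^{(5+\omega)/2})$ time for $c=O(n)$. For fixed $\varepsilon>0$, the exponent of $n$ is below $3$ when $c\le n^{1-\omega/3-\varepsilon}$ and below $4$ when $c\le n^{4-\omega-\varepsilon}$.*

**Note.** Giving each edge its deletion time as capacity shows that the same bounds hold for exact decremental single source distances, provided all deletions are known in advance.

## 6 Bottleneck paths for all costs

Let $flow[v,d]$ be the largest amount that can be sent from $s$ to $v$ along one path of cost at most $d$, or $0$ if there is no such path. Computing this table is the SSBP-AC problem of [17]. For $v\neq s$, the entry is the largest flow in a *df*-pair at $v$ of cost at most $d$. The table for $d\le cn$ can thus be filled in $O(cn^2)$ further time, which is within the bound of Theorem 16.

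For very small $c$, any faster algorithm for the (max,min)-product carries over to both problems.

▶ **Proposition 18.** *SSSP-AF and SSBP-AC reduce to $O(c^2\log n)$ (max,min)-products of $n\times n$ matrices and $\tilde O(c^2n^2)$ further time.*

**Proof.** Algorithm 2, including line 1, uses $O(\log n)$ products $A*B$ with finite values in $[0,2c]$. For $0\le a\le2c$, let $A^{(a)}[i,k]$ be the largest $f$ with $A[i,k](f)\le a$, or $0$ if there is none. Define $B^{(b)}$ likewise. The largest $f$ with $(A*B)[i,j](f)\le d$ is
$$\max_{a+b\le d}\ \max_k\ \min\{A^{(a)}[i,k],\,B^{(b)}[k,j]\}.$$
So one (max,min)-product for each pair $(a,b)$ suffices. ◀

The preprint [18, Theorem 1.1] computes a (max,min)-product deterministically in $O(n^{21/8-\varepsilon})$ time for some absolute $\varepsilon>0$. With it, both problems take $\tilde O(c^2n^{21/8-\varepsilon})$ time.

In the other direction, a sub-cubic bound for unit costs already implies a sub-cubic Boolean matrix product. The construction uses a path of sources, as in Roditty and Zwick [12].

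▶ **Proposition 19.** *Given $n\times n$ Boolean matrices $A$ and $B$, finding for all $i,j$ the largest $k$ with $A[i,k]=B[k,j]=1$ reduces in $O(n^2)$ time to SSSP-AF with unit costs on $3n$ vertices.*

**Proof.** Take a path $s=u_1,u_2,\dots,u_n$. Add an edge $(u_i,v_k)$ of capacity $in+k$ whenever $A[i,k]=1$, and an edge $(v_k,w_j)$ whenever $B[k,j]=1$. All remaining capacities are $n^2+n$.

A path to $w_j$ that uses $(u_i,v_k)$ has cost $i+1$ and bottleneck $in+k$. Cheaper paths to $w_j$ have bottleneck at most $in$. Hence $flow[w_j,i+1]>in$ exactly when a suitable $k$ exists, and in that case the largest one is $flow[w_j,i+1]-in$. ◀

## 7 Concluding remarks

We compare our bound with that of [17] for $t\ge cn$, where the latter is $O(cmn)$. Our second bound is smaller by a power of $n$ as soon as $m\ge n^{1+\omega/3+\varepsilon}$. For constant $c$, the first bound needs only $m\ge n^{(1+\omega)/2+\varepsilon}$.

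With $\omega\le9/4$ and $t=m=\Theta(n^2)$, we save a factor of at least $n^{1/4-o(1)}$ for every $c\le n$. At $c=n$ the time falls from $O(n^4)$ to $\tilde O(n^{3.625})$, and it remains sub-quartic up to $c=n^{7/4-\varepsilon}$.

We have not shown any of the three bounds to be optimal. It would be interesting to know whether $\tilde O(c\,n^{(3+\omega)/2})$ time is possible for all $c$; Theorem 16 achieves this when $c=n^{o(1)}$ and when $c\ge n$. Our methods do not apply to real costs, and they give no gain on sparse graphs.

## References

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
2. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
3. N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *JCSS* 54, 255–262, 1997.
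4. S. Chi, R. Duan, T. Xie, and T. Zhang. Faster min-plus product for monotone instances. *STOC*, 2022.
5. R. Duan and S. Pettie. Fast algorithms for (max,min)-matrix multiplication and bottleneck shortest paths. *SODA*, 384–391, 2009.
6. S. Even and Y. Shiloach. An on-line edge-deletion problem. *J. ACM* 28, 1–4, 1981.
7. A. Górkiewicz and A. Karczmarz. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348, 2025.
8. C. Jin, J. Park, B. Saha, and Y. Xu. Deterministic monotone min-plus product and convolution. arXiv:2605.07150, 2026.
9. W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theor. Comput. Sci.* 36, 309–317, 1985.
10. V. King. Fully dynamic algorithms for maintaining all-pairs shortest paths and transitive closure in digraphs. *FOCS*, 1999.
11. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
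12. L. Roditty and U. Zwick. On dynamic shortest paths problems. *Algorithmica* 61, 389–401, 2011.
13. B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651, 2024.
14. T.-W. Shinn and T. Takaoka. Combining all pairs shortest paths and all pairs bottleneck paths problems. *LATIN*, 226–237, 2014.
15. T.-W. Shinn and T. Takaoka. Some extensions of the bottleneck paths problem. *WALCOM*, 176–187, 2014.
16. A. Storjohann. High-order lifting and integrality certification. *J. Symbolic Comput.* 36, 613–648, 2003.
17. T. Takaoka. Single source shortest paths for all flows with integer costs. *ATMOS*, OASIcs 48, 56–67, 2015.
18. P. Uznański. Faster min–max matrix multiplication. arXiv:2612.21213, 2026.
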